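\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\E}{{\mathbb E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Global Optimization with Eigenvalue Constraints at a Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We maximize a linear function of $d$ parameters subject to a bound on an arbitrary eigenvalue of a Hermitian matrix-valued function, using support functions that lie below the eigenvalue. For analytic matrix functions we prove convergence to the \emph{global} optimal value at a linear rate, for all but finitely many values of the bound and all objectives outside a set of lower dimension. Nothing is assumed about multiplicities. The same analysis determines the smoothed complexity of global minimization for differences of arbitrary Lipschitz convex functions. Certifying the minimum to accuracy $\delta$ takes on the order of $\delta^{-d/2}$ evaluations in the worst case. After a random linear perturbation of size $\sigma\gg\delta$, we show that $\sigma^{-d/2}\log(\sigma/\delta)$ evaluations are necessary and sufficient, up to a factor $C^d$. We apply the results to extreme points of pseudospectra.
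\end{abstract}

\section{Introduction}

Let $\A(\omega)$ be an $n\times n$ Hermitian matrix depending smoothly on $\omega\in\R^d$, and let $\lambda(\omega)$ be its $j$th smallest eigenvalue. Given a compact convex set $\Omega$, we seek global solutions of
\begin{equation}\label{eq:con}
 \text{maximize}\quad c^T\omega\qquad\text{subject to}\quad \lambda(\omega)\le\tau,\quad \omega\in\Omega,
\end{equation}
and of the companion problem
\begin{equation}\label{eq:min}
 \text{minimize}\quad \lambda(\omega)-c^T\omega\qquad\text{subject to}\quad\omega\in\Omega .
\end{equation}
Mengi \cite{Mengi} treated (\ref{eq:con}) for $j=1$ by replacing $\lambda$ with a quadratic upper bound. His method is local, and it converges linearly to nondegenerate maximizers at which the eigenvalue is simple. He closed by asking about multiple eigenvalues, about eigenvalues other than the smallest, and about global convergence. For the minimization of eigenvalues, Mengi, Y{\i}ld{\i}r{\i}m and K{\i}l{\i}\c{c} \cite{MYK} gave a global algorithm and observed a linear rate in experiments.

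A method that learns about $\lambda$ only through evaluations cannot be both global and fast on every instance. Where $\lambda$ is flat, on the order of $\delta^{-d/2}$ evaluations are needed to exclude a hidden dip of depth $\delta$. We show that the linear term removes this obstruction for all but rare $c$, whatever the eigenvalue function is. Our quantitative bounds use only that $\lambda=g-h$ with $g,h$ convex and $L$-Lipschitz, so they hold for general difference-of-convex (DC) programs. Each of our two algorithms evaluates $\lambda$ at the solution of a relaxed problem, updates the relaxation, and repeats.

For (\ref{eq:min}), let $D$ be the diameter of $\Omega$ and let $c$ be perturbed at random by an amount $\sigma$. We prove that the expected number of evaluations needed to certify the global minimum to accuracy $\delta$ is at most
\begin{equation}\label{eq:main}
 C^d\left(\frac{L}{\sigma}\right)^{d/2}\left(1+\log_+\frac{\sigma D}{\delta}\right),
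\end{equation}
where $C$ is an absolute constant (Theorem \ref{thm:min}). No smoothness or growth condition is imposed. Up to the value of $C$, no algorithm does better, even for the smallest eigenvalue of $2\times2$ matrices (Theorem \ref{thm:lower}). For (\ref{eq:con}) we also obtain a bound that is logarithmic in $1/\delta$ and independent of $n$. If $\A$ is analytic, the convergence to the global optimal value is linear for all but finitely many $\tau$ and all $c$ outside a set of lower dimension (Theorem \ref{thm:con}). This holds for every $j$ and every multiplicity.

The ingredients of the algorithms are classical. Cutting planes for $g$ are due to Kelley \cite{Kelley}, and interpolation of $h$ is standard in global optimization \cite{HT}. The methods of Breiman and Cutler \cite{BC} and of \cite{MYK} are instances of our second algorithm, as is the cutting-plane iteration of Pirani and Ulus \cite{PU}. For schemes of the last kind, Pirani \cite{Pirani} proves the worst-case bound $O(\delta^{-r/2})$, where $r\le d$ counts the directions in which $g$ is curved.

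Faster rates are known under hypotheses on the solution. Kangal and Mengi \cite{KM} treat one parameter and a minimizer at a kink. Branch and bound converges linearly if its bounds are accurate to second order and the minimizers are nondegenerate \cite{DK,Munos}, and nondegeneracy is generic under linear perturbations of semialgebraic problems \cite{DIL}. The constants in these results depend on the instance, and our bounds need not be accurate to second order near a multiple eigenvalue. Counting evaluations by packing near-optimal sets, and proving lower bounds by hiding a dip, are familiar from Lipschitz optimization \cite{BCG,Munos}. The perturbation model is that of smoothed analysis \cite{ST}, which Cortild and Cartis \cite{CC} have applied to local methods. We know of no earlier bound for global DC programming that is logarithmic in $1/\delta$ and uniform over $g$ and $h$.

Section \ref{sec:alg} derives the algorithms, and Section \ref{sec:conv} establishes their global convergence. The main theorems are proved in Section \ref{sec:rate} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:ps} concerns pseudospectra.

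\section{Derivation of the Algorithms}\label{sec:alg}

The norm $\|\cdot\|$ on $\R^d$ is either the Euclidean or the maximum norm. Its dual is $\|\cdot\|_*$, and $\B_r:=\{p:\|p\|_*\le r\}$. The distance from $\omega$ to $\Omega$ is $\dist(\omega)$. We write $t_+=\max(t,0)$ and $\log_+t=(\log t)_+$, with $\log$ in base two. The letter $C$ denotes absolute constants.

We first split the eigenvalue. The following combines the usual splitting into sums of eigenvalues \cite{HY} with the curvature bound of \cite[Section 5]{Mengi}.

\begin{theorem}[Splitting]\label{thm:split}
Let $\A$ be twice continuously differentiable near $\Omega$. Let $\gamma\ge0$ be such that $\partial_v^2\A(\omega)\preceq\gamma\|v\|_2^2I$ for all $\omega\in\Omega$ and $v\in\R^d$. Denote by $S_i$ the sum of the $i$ smallest eigenvalues, with $S_0=0$. Then $\lambda=g-h$, where
\[
 g(\omega)=\tfrac{j\gamma}{2}\|\omega\|_2^2-S_{j-1}(\omega),\qquad
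 h(\omega)=\tfrac{j\gamma}{2}\|\omega\|_2^2-S_{j}(\omega)
\]
are convex and $L$-Lipschitz on $\Omega$ with
$L=j\max_{\omega\in\Omega,\,\|v\|\le1}\big(\gamma\|\omega\|_*+\|\partial_v\A(\omega)\|_2\big)$.
\end{theorem}
\begin{proof}
By Ky Fan's principle, $g$ and $h$ are the maxima of $\frac{j\gamma}{2}\|\omega\|_2^2-{\rm tr}\,(V^*\A(\omega)V)$ over matrices $V$ with $j-1$ and $j$ orthonormal columns, respectively. For fixed $V$ this function has a positive semidefinite Hessian, and its gradient lies in $\B_L$.
\end{proof}

\noindent
The gradient for a maximizing $V$ is a subgradient. So $j$ eigenpairs provide $g$, $h$ and a subgradient of $g$ in $\B_L$, whatever the multiplicities are.

From now on $\lambda=g-h$ is \emph{any} difference of convex $L$-Lipschitz functions on $\Omega$, with $L>0$. We speak of \emph{the analytic case} if $g,h$ come from Theorem \ref{thm:split}, $\A$ is analytic near $\Omega$, and $\Omega$ is semialgebraic.

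Suppose $\omega_1,\dots,\omega_k\in\Omega$ have been visited. A \emph{lower support function} is $\ell_k=g_k-h_k$, where $g_k,h_k$ are convex and $L$-Lipschitz on $\Omega$ and
\begin{equation}\label{eq:model}
 g_k\le g\quad\text{and}\quad h_k\ge h,\qquad\text{with equality at }\omega_1,\dots,\omega_k .
\end{equation}
We also require $\ell_k\ge\ell_{k-1}$ on $\Omega$ for $k\ge2$. With subgradients $p_i\in\B_L$ of $g$ at $\omega_i$, one can always take
\begin{align*}
 g_k(\omega)&=\max_{i\le k}\ \big\{g(\omega_i)+p_i^T(\omega-\omega_i)\big\},\\
 h_k(\omega)&=\min\Big\{\sum_{i\le k}\theta_ih(\omega_i)+L\Big\|\omega-\sum_{i\le k}\theta_i\omega_i\Big\|\ :\ \theta_i\ge0,\ \sum_{i\le k}\theta_i=1\Big\}.
\end{align*}
Here $h_k\ge h$ follows from Jensen's inequality and the Lipschitz bound.

A part that is known explicitly may be kept exact. For $j=1$ the function $g$ is quadratic, and with $g_k=g$ no eigenvectors are needed. In this case the support functions of \cite{Mengi} replace $h$ by a tangent plane, whereas ours replace it by an interpolant. The method of \cite{BC,MYK} has $h_k=h$ equal to a multiple of $\|\omega\|_2^2$.

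For problem (\ref{eq:con}) we assume that $c\neq0$ and that, for some $R>0$,
\begin{equation}\label{eq:R}
 \Omega=\{\|\omega\|\le2R\},\qquad
 \emptyset\ne\{\omega\in\Omega:\lambda(\omega)\le\tau\}\subseteq\{\|\omega\|\le R\}.
\end{equation}
This is the boundedness assumption of \cite{Mengi} with an explicit radius. The optimal value is denoted by $\nu=\nu(c,\tau)$. For problem (\ref{eq:min}) the set $\Omega$ is arbitrary, and we assume $c\in\B_L$, enlarging $L$ if necessary.

\medskip\noindent
\textbf{Algorithm 1} (for (\ref{eq:con})). Let $\omega_1$ maximize $c^T\omega$ over $\Omega$. For $k=1,2,\dots$, evaluate at $\omega_k$ and stop if $\lambda(\omega_k)\le\tau+\delta$. Otherwise choose
\[
 \omega_{k+1}\in\arg\max\{c^T\omega:\ \omega\in\Omega,\ \ell_k(\omega)\le\tau\}.
\]

\noindent
\textbf{Algorithm 2} (for (\ref{eq:min})). Take any $\omega_1\in\Omega$. For $k=1,2,\dots$, evaluate at $\omega_k$ and set
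\[
 u_k=\min_{i\le k}\ \{\lambda(\omega_i)-c^T\omega_i\},\qquad
 b_k=\min_{\omega\in\Omega}\ \{\ell_k(\omega)-c^T\omega\}.
\]
Stop if $u_k-b_k\le\delta$. Otherwise let $\omega_{k+1}$ be a point where $b_k$ is attained.
\medskip

The subproblems do not involve $\A$. For the maximum norm and a box $\Omega$, they reduce to linear programming. Indeed, by duality the displayed $h_k(\omega)$ is the maximum of $a+p^T\omega$ over the polyhedron
\[
 \{(a,p):\ p\in\B_L,\ \ a+p^T\omega_i\le h(\omega_i)\ \text{ for } i\le k\}.
\]
This polyhedron has at most $(k+2^d)^{d+1}$ vertices, and each vertex gives one linear program. For fixed $d$, the arithmetic overhead is therefore polynomial in the number of evaluations.

\section{Global Convergence}\label{sec:conv}

Since $\ell_{k-1}\le\ell_k\le\lambda$, the values $c^T\omega_k$ in Algorithm 1 are nonincreasing and at least $\nu$. In Algorithm 2 the intervals $[b_k,u_k]$ are nested and contain the global minimum. Convergence follows by Kelley's argument.

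\begin{theorem}
Both algorithms stop if $\delta>0$. If $\delta=0$, then either Algorithm 1 stops at a global maximizer of (\ref{eq:con}), or all limit points of its iterates are global maximizers.
\end{theorem}
\begin{proof}
For $i\le k$, the iterates of Algorithm 1 satisfy
\begin{equation}\label{eq:lip}
 \lambda(\omega_i)-\tau\le\ell_k(\omega_i)-\ell_k(\omega_{k+1})\le2L\|\omega_i-\omega_{k+1}\|.
\end{equation}
In the same way, $u_k-b_k\le3L\|\omega_i-\omega_{k+1}\|$ in Algorithm 2. Termination follows from the compactness of $\Omega$. Applying (\ref{eq:lip}) to consecutive members of a convergent subsequence shows that its limit is feasible. The objective value at the limit is at least $\nu$.
\end{proof}

To convert a constraint violation into an error in the objective, let $\kappa=\kappa(c,\tau)$ be the smallest nonnegative number such that
\begin{equation}\label{eq:kappa}
 c^T\omega\le\nu+\kappa\,\|c\|_*\,(\lambda(\omega)-\tau)_+\qquad\text{for all }\omega\in\Omega,
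\end{equation}
and let $\kappa=\infty$ if there is none. The output of Algorithm 1 satisfies $0\le c^T\omega_k-\nu\le\kappa\|c\|_*\delta$. No constraint qualification is needed for $\kappa$ to be moderate at most levels.

\begin{lemma}\label{lem:kappa}
For every $c\ne0$ and $s>0$, the set of $\tau\ge\min_\Omega\lambda$ with $\kappa(c,\tau)>s$ has measure at most $24R/s$.
\end{lemma}
\begin{proof}
The function $t\mapsto\nu(c,t)/\|c\|_*$ is nondecreasing and right-continuous, with values in $[-2R,2R]$. So its Stieltjes measure $\mu$ has mass at most $4R$. If $\kappa(c,\tau)>s$, some $\omega$ violates (\ref{eq:kappa}) with $s$ in place of $\kappa$. Then $t=\lambda(\omega)>\tau$ and $\mu((\tau,t])>s(t-\tau)$. Hence the centered maximal function of $\mu$ exceeds $s/2$ at $\tau$. By the weak type inequality \cite[Theorem 7.4]{Rudin}, this happens on a set of measure at most $3\cdot4R/(s/2)$.
\end{proof}

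\section{A Packing View: Rate of Convergence}\label{sec:rate}

We will show that the iterates whose error is about $\eta$ are far apart, in a geometry defined by second differences of a convex function. We then show that a near-optimal set has room for only a bounded number of such points, on average over $c$ and uniformly in $\eta$.

For the analysis, each $f\in\{g,h,g_k,h_k\}$ is extended to $\R^d$ by $\min_{y\in\Omega}\{f(y)+L\|\omega-y\|\}$. This preserves convexity, the Lipschitz constant, the values on $\Omega$ and the relations (\ref{eq:model}). The functions $\lambda$ and $\ell_k$ are extended as the corresponding differences. For $f:\R^d\to\R$ put
\begin{align*}
 \Delta_vf(\omega)&:=f(\omega+v)+f(\omega-v)-2f(\omega),\\
 \Gamma_f(\omega,p)&:=f(\omega)-p^T\omega-\inf_{y\in\R^d}\{f(y)-p^Ty\}\ \in[0,\infty].
\end{align*}
The first lemma says that $g$ alone limits how sharply $\ell_k$ can bend upwards.

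\begin{lemma}\label{lem:reflect}
Let $i\le k$, $\omega\in\R^d$ and $v=\omega_i-\omega$. Then
$\Delta_v\ell_k(\omega)\le\Delta_vg(\omega)+2\Delta_vg(\omega_i)$.
\end{lemma}
\begin{proof}
Since $h_k$ is convex and $g_k\le g$,
\[
 \Delta_v\ell_k(\omega)\le\Delta_vg_k(\omega)\le\Delta_vg(\omega)+2\,(g(\omega)-g_k(\omega)).
\]
Convexity of $g_k$ gives $g_k(\omega)\ge2g_k(\omega_i)-g_k(\omega_i+v)\ge2g(\omega_i)-g(\omega_i+v)$. Thus $g(\omega)-g_k(\omega)\le\Delta_vg(\omega_i)$.
\end{proof}

Now let $G:\R^d\to\R$ be convex and $K$-Lipschitz, with $G(\omega)\to\infty$ as $\|\omega\|\to\infty$. For $\eta>0$ define
\[
 M(\omega):=\{v:\Delta_vG(\omega)\le\eta\},\qquad E(\omega):=\{p:\Gamma_G(\omega,p)\le\eta\}.
\]
The set $M(\omega)$ is a convex body symmetric about the origin, and $E(\omega)$ is the $\eta$-subdifferential of $G$. We call $\omega,\omega'$ \emph{$\eta$-separated} if $\omega-\omega'\notin M(\omega)\cap M(\omega')$.

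The sets $M(\omega)$ are a functional form of Macbeath regions, and part (i) below is their familiar overlap property \cite{ELR}. Pairing such regions with dual ones through a volume product, as in part (ii), is an idea from polytope approximation \cite{AAFM}.

\begin{lemma}\label{lem:cells}
\textbf{(i)} If $\omega,\omega'$ are $\eta$-separated, then $\omega+\frac1{12}M(\omega)$ and $\omega'+\frac1{12}M(\omega')$ are disjoint.
\textbf{(ii)} For every $\omega$ we have $\vol M(\omega)\cdot\vol E(\omega)\ge(\pi\eta/4)^d/d!$.
\end{lemma}
\begin{proof}
Take a subgradient $p$ of $G$ at $\omega$, and let $G_0(w)=G(\omega+w)-G(\omega)-p^Tw$. This function is convex and nonnegative, vanishes at $0$, and satisfies $G_0(w)+G_0(-w)=\Delta_wG(\omega)$. Hence $G_0\le\eta$ on $M(\omega)$ and $G_0\le\eta/2$ on $\frac12M(\omega)$.

(i) Let $0<t<\frac12$, $u\in tM(\omega)$ and $v\in(\frac12-t)M(\omega)$. Then $\Delta_vG(\omega+u)\le G_0(u+v)+G_0(u-v)\le\eta$. So, for all $\omega$ and $y$,
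\begin{equation}\label{eq:engulf}
 y-\omega\in tM(\omega)\quad\Longrightarrow\quad(\tfrac12-t)M(\omega)\subseteq M(y).
\end{equation}
Suppose that $y$ lies in both sets in (i). By (\ref{eq:engulf}) with $t=\frac1{12}$, both $\omega-y$ and $\omega'-y$ belong to $\frac15M(y)$. Applying (\ref{eq:engulf}) at $y$ with $t=\frac15$ gives $M(y)\subseteq\frac{10}3M(\omega)$. Therefore
\[
 \omega'-\omega\in\tfrac1{12}M(\omega)+\tfrac15M(y)\subseteq\tfrac34M(\omega).
\]
By symmetry also $\omega'-\omega\in\frac34M(\omega')$, so the points are not $\eta$-separated.

(ii) The support function of the $\eta$-subdifferential is \cite[Chapter XI]{HL}
\[
 \max_{q\in E(\omega)}q^Tv=p^Tv+\inf_{t>0}\frac{G_0(tv)+\eta}{t}.
\]
Let $v$ be a boundary point of $M(\omega)$. The quotient is at least $G_0(v)$: for $t\ge1$ this follows from convexity, and for $t\le1$ from $G_0(v)\le\eta$. Adding the bounds for $v$ and $-v$, we see that the support function of $E(\omega)-E(\omega)$ at $v$ is at least $\Delta_vG(\omega)=\eta$. Thus $E(\omega)-E(\omega)\supseteq\eta M(\omega)^\circ$, where $\circ$ denotes the polar body.

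Every convex body $E$ satisfies $\vol(E-E)\le4^d\vol E$ \cite{RS}. Every symmetric convex body $M$ satisfies $\vol M\cdot\vol M^\circ\ge\pi^d/d!$ \cite{Kup}. These two inequalities give (ii).
\end{proof}

The next lemma controls the average over $c$. It passes from an oscillatory kernel to a decaying one, in the manner of Stein's interpolation of analytic families \cite{Stein}. The example $\phi=\psi=\frac12\|\cdot\|_2^2$ shows that the constant in (\ref{eq:fourier}) is sharp.

\begin{lemma}\label{lem:fourier}
Let $\phi,\psi:\R^d\to(-\infty,\infty]$ be Borel functions such that $\Gamma(y,p):=\phi(y)+\psi(p)-p^Ty\ge0$ everywhere. For $t>0$ and nonnegative $a,b\in L^2(\R^d)$,
\begin{equation}\label{eq:fourier}
 \iint a(y)\,b(p)\,e^{-t\Gamma(y,p)}\,dy\,dp\le(2\pi/t)^{d/2}\,\|a\|_{L^2}\|b\|_{L^2}.
\end{equation}
Consequently, the integral operator whose kernel is the indicator of $\{\Gamma\le\eta\}$ has norm at most $(4\pi e\eta/d)^{d/2}$ on $L^2(\R^d)$.
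\end{lemma}
\begin{proof}
By monotone convergence we may assume that $a$ and $b$ are bounded, and that they vanish outside bounded sets on which $\phi$ and $\psi$, respectively, are bounded. Normalize their $L^2$ norms to one. Then
\[
 F(\zeta)=\iint a(y)\,b(p)\,e^{-\zeta\Gamma(y,p)}\,dy\,dp
\]
is entire. It is bounded for $\Re\zeta\ge0$, because $\Gamma\ge0$. For real $s\ne0$,
\[
 F(is)=\iint \big(a(y)e^{-is\phi(y)}\big)\big(b(p)e^{-is\psi(p)}\big)\,e^{is\,p^Ty}\,dy\,dp .
\]
Plancherel's theorem and the Cauchy--Schwarz inequality give $|F(is)|\le(2\pi/|s|)^{d/2}$. So $\zeta^dF(\zeta)^2$ is bounded by $(2\pi)^d$ on the imaginary axis, and it grows at most polynomially in the right half-plane. By the Phragm\'en--Lindel\"of principle, the same bound holds at $\zeta=t$. This proves (\ref{eq:fourier}).

The indicator of $\{\Gamma\le\eta\}$ is at most $e^{t\eta}e^{-t\Gamma}$. The choice $t=d/(2\eta)$ gives the last assertion.
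\end{proof}

We call a subset of $\R^d$ \emph{thin} if it has measure zero and is definable in the o-minimal structure $\R_{\rm an,exp}$. Such a set is a finite union of submanifolds of dimension less than $d$. See \cite{DM} for this and the other basic facts about definable sets that we use.

\begin{theorem}[Packing]\label{thm:pack}
Let $G$ be as above, and let $P:\R^d\to\R$ be such that $G-P$ is convex. Let $n_\eta(c)$ be the largest number of pairwise $\eta$-separated points $\omega\in\Omega$ with $\Gamma_P(\omega,c)\le12\eta$.
\begin{enumerate}
\item[\bf(i)] For each $\eta>0$ there is a Borel function $W_\eta\ge n_\eta$ such that
\[
 \|W_\eta\|_{L^2(\R^d)}\le C_0^d\,(\vol\B_K)^{1/2},\qquad C_0=4600 .
\]
\item[\bf(ii)] If $G$ and $P$ are globally subanalytic, then $\sup_{\eta>0}n_\eta(c)<\infty$ for all $c$ outside a thin set.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Define
\begin{align*}
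 Z_\eta(c)&=\{(y,p)\in\R^{2d}:\ \Gamma_P(y,c)\le25\eta,\ \ \Gamma_G(y,p)\le3\eta\},\\
 W_\eta(c)&=d!\,\big(48/(\pi\eta)\big)^d\,\vol Z_\eta(c).
\end{align*}
Suppose $\Gamma_P(\omega,c)\le12\eta$ and $u\in M(\omega)$. Since $\Gamma_P\ge0$ and $\Delta_uP\le\Delta_uG$,
\[
 \Gamma_P(\omega+u,c)\le\Gamma_P(\omega+u,c)+\Gamma_P(\omega-u,c)=2\Gamma_P(\omega,c)+\Delta_uP(\omega)\le25\eta .
\]
In the same way, $\Gamma_G(\omega+u,p)\le3\eta$ for $p\in E(\omega)$. Hence $Z_\eta(c)$ contains $(\omega+\frac1{12}M(\omega))\times E(\omega)$. By Lemma \ref{lem:cells}, these products are disjoint for $\eta$-separated points, and each has volume at least $(\pi\eta/48)^d/d!$. So $n_\eta\le W_\eta$.

Since $\Gamma_G(y,p)=\infty$ unless $p\in\B_K$, we have
\[
 \vol Z_\eta(c)=\int{\bf1}_{\{\Gamma_P(y,c)\le25\eta\}}\int{\bf1}_{\{\Gamma_G(y,p)\le3\eta\}}\,{\bf1}_{\B_K}(p)\,dp\,dy .
\]
Both $\Gamma_G$ and $\Gamma_P$ have the form required in Lemma \ref{lem:fourier}, with $\psi$ the Legendre transform of $\phi$. We apply the lemma to the inner operator and to the transpose of the outer one, and obtain
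\[
 \|W_\eta\|_{L^2}\le d!\Big(\frac{48}{\pi\eta}\Big)^d\Big(\frac{4\pi e\eta}{d}\Big)^d\,75^{d/2}\,(\vol\B_K)^{1/2}.
\]
The powers of $\eta$ cancel. Finally, $d!\le d^d$ and $192e\sqrt{75}<4600$.

(ii) The sets $Z_\eta(c)$ form a globally subanalytic family with parameters $(c,\eta)$. By \cite{CLR}, the parameters for which a member of such a family has finite volume form a globally subanalytic set. On this set the volume is a polynomial in globally subanalytic functions and their logarithms. Thus $W_\eta(c)$ is definable in $\R_{\rm an,exp}$.

By the monotonicity theorem, $W_0(c)=\lim_{\eta\downarrow0}W_\eta(c)$ exists in $[0,\infty]$ for every $c$. Part (i) and Fatou's lemma give $W_0\in L^2$, so $\{W_0=\infty\}$ is thin. For any other $c$, the numbers $n_\eta(c)$ are bounded for small $\eta$. They are bounded for the remaining $\eta$ as well, because $\Omega$ is bounded and $\eta$-separated points are more than $\eta/(2K)$ apart.
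\end{proof}

We turn to the algorithms. A random vector is called \emph{$\sigma$-spread} if it has a density bounded by $1/\vol\B_\sigma$. An example is $c_0+w$, with $c_0$ fixed and $w$ uniform in $\B_\sigma$. Let $N$ be the largest number of evaluations over all runs of the algorithm under discussion, that is, over all admissible support functions and choices of iterates. Expectations and probabilities involving $N$ may be read as outer ones, since we bound $N$ by Borel functions.

\begin{theorem}[Rate of Convergence, Minimization]\label{thm:min}
Consider Algorithm 2.
\begin{enumerate}
\item[\bf(i)] If $c$ is $\sigma$-spread with values in $\B_L$, then $(\E N^2)^{1/2}$ is bounded by (\ref{eq:main}).
\item[\bf(ii)] For every $c\in\B_L$ we have $N\le C^d(1+LD/\delta)^{d/2}$.
\item[\bf(iii)] In the analytic case, for every $c\in\B_L$ outside a thin set there is $q<1$ such that $u_k-b_k\le6LD\,q^k$ for all $k$.
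\end{enumerate}
\end{theorem}
\begin{proof}
Take $G=g+4L\dist$, $P=G-h$ and $K=5L$. For $c'\in\B_{2L}$ the function $\lambda(\omega)-c'^T\omega$ is $4L$-Lipschitz, so $P(\omega)-c'^T\omega$ attains its infimum in $\Omega$. Thus
\begin{equation}\label{eq:gap}
 \Gamma_P(\omega,c')=\max_{y\in\Omega}\,\{\lambda(\omega)-\lambda(y)-c'^T(\omega-y)\}\qquad(\omega\in\Omega,\ c'\in\B_{2L}).
\end{equation}
Suppose $u_m-b_m>\delta$. For $i\le m$ set $e_i=\lambda(\omega_i)-c^T\omega_i-b_m$. Then $\delta<e_i\le3LD$ and $\Gamma_P(\omega_i,c)\le e_i$.

Let $i\le k<m$ and $v=\omega_i-\omega_{k+1}$. The function $\Phi(\omega)=\ell_k(\omega)-c^T\omega+4L\dist(\omega)$ attains its minimum over $\R^d$ at $\omega_{k+1}$, and this minimum is $b_k\le b_m$. Together with Lemma \ref{lem:reflect}, this yields
\[
 e_i\le\Phi(\omega_i)-\Phi(\omega_{k+1})\le\Delta_v\Phi(\omega_{k+1})\le\Delta_vG(\omega_{k+1})+2\Delta_vG(\omega_i).
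\]
Hence the iterates with $3\eta<e_i\le6\eta$ are pairwise $\eta$-separated. If $m_\eta$ is their number, then
\begin{equation}\label{eq:sum}
 m_\eta\le n_\eta(c),\qquad m=\sum_{\eta}m_\eta ,
\end{equation}
where $\eta$ runs over those numbers $2^r\delta/3$, $r=0,1,\dots$, that are less than $LD$.

There is also a deterministic bound on $m_\eta$. Let $c'\in c+\B_{\eta/D}\subseteq\B_{2L}$. By (\ref{eq:gap}), the same iterates satisfy $\Gamma_P(\omega_i,c')\le7\eta$, so $m_\eta\le W_\eta(c')$. Squaring and integrating over these $c'$ gives
\begin{equation}\label{eq:det}
 m_\eta\le C_0^d\,(5LD/\eta)^{d/2}.
\end{equation}
Summing this geometric series proves (ii), since we may take $m=N-1$.

For (i), use (\ref{eq:det}) when $\eta>\sigma D$. These terms add up to at most $4C_0^d(5L/\sigma)^{d/2}$. At most $1+\log_+(3\sigma D/\delta)$ terms remain. For each of them $m_\eta\le W_\eta(c)$, and
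\[
 \big(\E\,W_\eta(c)^2\big)^{1/2}\le(\vol\B_\sigma)^{-1/2}\,\|W_\eta\|_{L^2}\le C_0^d\,(5L/\sigma)^{d/2}.
\]
Minkowski's inequality completes the proof of (i).

In the analytic case $G$ and $P$ are globally subanalytic, because eigenvalues are semialgebraic functions of the matrix entries. So $n_*=\sup_\eta n_\eta(c)$ is finite outside a thin set. By (\ref{eq:sum}), $m\le n_*\log(6LD/\delta)$ whenever $0<\delta<u_m-b_m$. This is (iii) with $q=2^{-1/n_*}$.
\end{proof}

For the constrained problem, the objective vector itself plays the role of the perturbation. The link is an exact penalty function. It appears only in the proof, so the algorithm needs no estimate of $\kappa$.

\begin{theorem}[Rate of Convergence, Eigenvalue Constraint]\label{thm:con}
Consider Algorithm 1, for levels $\tau$ that satisfy (\ref{eq:R}). For $s\ge1/L$ put
\[
 B=C^d\Big[(sL)^d+(sL)^{d/2+1}\,\sigma^{-d/2}\,\log_+\frac{R}{s\delta}\Big].
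\]
\begin{enumerate}
\item[\bf(i)] If $c$ is $\sigma$-spread with values in $\B_1$, then $\E\big[N^2\,{\bf1}_{\{\kappa\le s\}}\big]\le B^2$.
\item[\bf(ii)] Suppose in addition that $\tau$ is random, independent of $c$, with density at most $1/\rho$. Then for every $t>0$, with probability at least $1-t^{-2}-24R/(s\rho)$, we have both $\kappa\le s$ and $N\le tB$.
\item[\bf(iii)] In the analytic case, for every $\tau$ there is a thin cone with the following property. For each $c$ outside it with $\kappa(c,\tau)<\infty$, there are $Q$ and $q<1$ such that, for all $k$,
\[
 0\le c^T\omega_k-\nu\le Q\,q^k,\qquad \min_{i\le k}\lambda(\omega_i)\le\tau+Q\,q^k .
\]
For all but finitely many $\tau$, the set of $c$ with $\kappa(c,\tau)=\infty$ is also thin.
\end{enumerate}
\end{theorem}
\begin{proof}
Subtracting $\tau$ from $g$ and $g_k$, we take $\tau=0$. Let
\[
 G=g+\max(g,h)+18L\dist,\qquad P=G-g-h=\lambda_++18L\dist,\qquad K=20L .
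\]
Fix $c$ with $0<\|c\|_*\le1$ and $\kappa\le s$. By (\ref{eq:kappa}), $P(\omega)-c^T\omega/s\ge-\nu/s$ on $\Omega$. This extends to $\R^d$, since $\lambda_+-c^T\omega/s$ is $3L$-Lipschitz. Write $\hat c=c/\|c\|_*$, $\hat\nu=\nu/\|c\|_*\le R$ and $t_i=\hat c^T\omega_i$. As $c^T\omega_i\ge\nu$, every iterate with $\lambda(\omega_i)>0$ satisfies
\begin{equation}\label{eq:near}
 \Gamma_P(\omega_i,c/s)\le\lambda(\omega_i),\qquad \hat\nu\le t_i\le\hat\nu+s\lambda(\omega_i).
\end{equation}

By (\ref{eq:lip}), the iterates with $\lambda(\omega_i)>R/(2s)$ are more than $R/(4sL)$ apart. Comparing volumes shows that there are at most $(1+16sL)^d$ of them. We sort the other iterates with $\lambda(\omega_i)>\delta$ into groups according to
\[
 6\eta<\lambda(\omega_i)\le12\eta,\qquad \eta=2^r\delta/6,\quad r=0,1,\dots .
\]
At most $\log_+(R/(s\delta))$ values of $\eta$ can occur, and all these iterates have $t_i\le3R/2$. By (\ref{eq:near}), each group splits into at most $\lceil64sL\rceil\le65sL$ classes, within each of which $t_i$ varies by at most $\theta:=3\eta/(16L)$.

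We claim that two members $\omega_i,\omega_{k+1}$ of one class, with $i\le k$, are $\eta$-separated. Put
\[
 v=\omega_i-\omega_{k+1},\qquad y=\omega_{k+1}-v,\qquad \beta=\dist(y)=\Delta_v\dist(\omega_{k+1}).
\]
Let $\Omega^+=\{\omega\in\Omega:\hat c^T\omega\ge t_{k+1}\}$. By the choice of $\omega_{k+1}$, we have $\ell_k>0$ at the points of $\Omega$ with $\hat c^T\omega>t_{k+1}$. These points are dense in $\Omega^+$, because $t_{k+1}<2R=\hat c^T\omega_1$. Hence $\ell_k\ge0$ on $\Omega^+$.

A point $y'\in\Omega$ nearest to $y$ satisfies $\hat c^Ty'\ge t_{k+1}-\theta-\beta$. If $y'\notin\Omega^+$, move from $y'$ towards $\omega_1$. Along this segment $\hat c^T\omega$ grows at a rate of at least $(R/2)/(4R)=1/8$ per unit length. In either case $y$ is within $8\theta+9\beta$ of $\Omega^+$, and so
\[
 \ell_k(y)\ge-2L(8\theta+9\beta)=-3\eta-18L\beta .
\]
Also $\ell_k(\omega_i)=\lambda(\omega_i)>6\eta$ and $\ell_k(\omega_{k+1})\le0$. Thus $\Delta_v\ell_k(\omega_{k+1})>3\eta-18L\beta$, and Lemma \ref{lem:reflect} gives
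\begin{equation}\label{eq:sep}
 3\eta<\Delta_vg(\omega_{k+1})+18L\beta+2\Delta_vg(\omega_i)\le\Delta_vG(\omega_{k+1})+2\Delta_vG(\omega_i).
\end{equation}
This proves the claim.

By the claim and (\ref{eq:near}), a class has at most $n_\eta(c/s)$ members. Consequently
\begin{equation}\label{eq:count}
 N\le1+(17sL)^d+65sL\sum_\eta n_\eta(c/s)\qquad\text{whenever }\kappa\le s .
\end{equation}
Theorem \ref{thm:pack} and a change of variables give $(\E\,W_\eta(c/s)^2)^{1/2}\le C_0^d(20sL/\sigma)^{d/2}$, and (i) follows. Part (ii) follows from (i), Chebyshev's inequality and Lemma \ref{lem:kappa}.

For (iii), note that $G$ and $P$ do not depend on $s$ or $c$. Let ${\mathcal E}$ be their thin set from Theorem \ref{thm:pack}(ii). The vectors $c$ such that $c/s\in{\mathcal E}$ for all large $s$ form a definable cone. Integration in polar coordinates shows that this cone has measure zero.

Take $c$ outside the cone with $\kappa<\infty$, and scale it so that $\|c\|_*=1$. Choose $s\ge\max(\kappa,1/L)$ with $c/s\notin{\mathcal E}$. Then (\ref{eq:count}) gives $N=O(\log(1/\delta))$ as $\delta\to0$. This is the assertion about $\min_{i\le k}\lambda(\omega_i)$. The assertion about $c^T\omega_k$ follows from (\ref{eq:kappa}), because $c^T\omega_k$ is nonincreasing.

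Finally, the set $\{(c,\tau):\kappa(c,\tau)=\infty\}$ is definable, and it has measure zero by Lemma \ref{lem:kappa}. A definable set has positive measure exactly when it has an interior point. So the levels $\tau$ whose fibers have positive measure form a definable null subset of $\R$. Such a set is finite.
\end{proof}

A prescribed $c$ also gives a linear rate under the nondegeneracy hypotheses of \cite{Mengi}. Let $j=1$ and suppose there are finitely many global maximizers. Suppose that at each of them $\lambda$ is simple, $\nabla\lambda\ne0$, and the Hessian of $\lambda$ is positive definite on the orthogonal complement of $c$. Let $m(\omega)$ be the distance to the nearest maximizer. Taylor's theorem and compactness give $a>0$ with
\[
 \lambda(\omega)-\tau\ge a\,\big(c^T\omega-\nu+m(\omega)^2\big)\qquad\text{for all }\omega\in\Omega\text{ with }c^T\omega\ge\nu .
\]
So $\kappa<\infty$, and the members of a class lie within $O(\sqrt\eta)$ of the maximizers. For small $\eta$, two members near the same maximizer have $\beta=0$, and (\ref{eq:sep}) gives $\gamma\|v\|_2^2>\eta$. The classes therefore have bounded size, and the estimates in (iii) hold.

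\section{Lower Bounds on the Number of Evaluations}\label{sec:lower}

In this section the norm is Euclidean, $j=1$ and $g=\frac12\|\omega\|^2$. We consider arbitrary algorithms that learn about the instance only through evaluations. An evaluation may reveal the smallest eigenvalue, its derivatives and its eigenvector. The algorithm may know $c$, $g$ and $L$, and may use randomness, but it must never return a wrong answer.

Let $\lambda$ equal $\mu\|\omega\|^2$ plus a constant, where $0\le\mu\le\frac14$. It is the smallest eigenvalue of ${\rm diag}(\lambda,\lambda+1)$. Its upper support function at $z$, in the sense of \cite{Mengi} with $\gamma=1$, is
\[
 q_z(\omega)=\lambda(\omega)+(\tfrac12-\mu)\|\omega-z\|^2 .
\]
For $t>0$, let $\lambda^{z,t}=\min(\lambda,q_z-t)$ be the smallest eigenvalue of ${\rm diag}(\lambda,q_z-t)$. Passing to $\lambda^{z,t}$ replaces $h$ by the maximum of $h$ and a raised tangent plane at $z$. For $z\in\Omega$ this preserves convexity and the Lipschitz constant. The two instances can be told apart only by an evaluation within distance $2\sqrt t$ of $z$.

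\begin{theorem}[Lower Bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[\bf(i)] Let $\Omega$ be the unit ball, $L=1$, $0<\sigma\le\frac1{16}$ and $0<\delta\le\sigma/8$. Let $\lambda=\sigma\|\omega\|^2$. For every $c\in\B_\sigma$, enclosing the optimal value of (\ref{eq:min}) in an interval of length $\delta$ takes at least
\[
 (72\sigma)^{-d/2}\Big(1+\frac12\ln\frac{\sigma}{8\delta}\Big)
\]
evaluations.
\item[\bf(ii)] Let $d\ge2$, $R=2$, $L=4$, $\tau=0$ and $\lambda=\frac14(\|\omega\|^2-1)$. For every $c\ne0$, finding $\omega$ with $\lambda(\omega)\le\delta$ and $c^T\omega\ge\nu$ takes at least $\frac18\log\frac1{24\delta}-1$ evaluations.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The minimizer is $\omega_*=c/(2\sigma)$, and $\|\omega_*\|\le\frac12$. Put $\varrho(z)=(\sigma\|z-\omega_*\|^2+2\delta)^{1/2}$. For $z\in\Omega$ and $t=\varrho(z)^2$, passing to $\lambda^{z,t}$ lowers the optimal value by at least $2\delta$. So every $z\in\Omega$ lies within $2\varrho(z)$ of some evaluation point $\omega_i$.

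Since $\varrho$ is $\frac14$-Lipschitz, such a $z$ satisfies $\frac23\varrho(\omega_i)\le\varrho(z)\le2\varrho(\omega_i)$, and it lies within $4\varrho(\omega_i)$ of $\omega_i$. The points $z$ served by one $\omega_i$ therefore contribute at most $6^d\vol\Omega$ to $\int_\Omega\varrho^{-d}$. Let $N$ be the number of evaluations and $r_0=\sqrt{2\delta/\sigma}\le\frac12$. Integrating over the ball of radius $\frac12$ about $\omega_*$, and splitting the integral at radius $r_0$, we get
\[
 6^dN\ge\int_0^{1/2}\frac{d\,r^{d-1}}{(\sigma r^2+2\delta)^{d/2}}\,dr\ge(2\sigma)^{-d/2}\Big(1+d\ln\frac1{2r_0}\Big).
\]
This implies the stated bound.

(ii) Let $\|c\|=1$. A correct answer has $\|\omega\|^2\le1+4\delta$, and so $c^T\omega\le1+2\delta$. Let $r=16^{-i}$ with $i\ge1$ and $r^2>24\delta$. Choose a unit vector $z$ with $\|z-c\|=r$, and put $t=3r^2/16$. The set $\{q_z\le t\}$ is the ball with center $z/2$ and radius $\frac12\sqrt{1+3r^2/2}$. Hence $\lambda^{z,t}$ satisfies (\ref{eq:R}), and its optimal value is at least
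\[
 \tfrac12(1-r^2/2)+\tfrac12\sqrt{1+3r^2/2}\ \ge\ 1+r^2/12\ >\ 1+2\delta .
\]
So there must be an evaluation within $\sqrt3\,r/2$ of $z$. Its distance from $c$ lies in $(r/8,2r)$. These intervals are disjoint for different $i$, and counting the admissible $i$ gives the bound.
\end{proof}

Take $c$ uniform in $\B_\sigma$ and rescale $\omega$ and $\lambda$. Part (i) then shows that (\ref{eq:main}) is optimal up to the value of $C$ whenever $\sigma\le L/16$ and $\delta\le\sigma D/16$. Part (ii) shows that the logarithmic dependence on $\delta$ in Theorem \ref{thm:con} is optimal.

The exceptional set in Theorem \ref{thm:min}(iii) cannot be dispensed with. For $\lambda\equiv0$ and $c=0$, the choice $t=2\delta$ shows that the balls of radius $\sqrt{8\delta}$ about the evaluation points must cover the unit ball. This takes at least $(8\delta)^{-d/2}$ evaluations.

\section{Case Study: Extreme Points of Pseudospectra}\label{sec:ps}

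Let $A\in{\mathbb C}^{n\times n}$ and $\epsilon>0$, and identify $\R^2$ with ${\mathbb C}$. The $\epsilon$-pseudospectrum is $\{z:\sigma_{\min}(A-zI)\le\epsilon\}$. Its extent in the direction $c=e^{i\vartheta}$ is the pseudospectral abscissa $\alpha_\epsilon(e^{-i\vartheta}A)$. The criss-cross algorithm \cite{BLO} computes this number globally, by finding the imaginary eigenvalues of $2n\times2n$ Hamiltonian matrices. The algorithm of \cite{Mengi} needs only the smallest singular value and a singular vector, but it is local.

This is problem (\ref{eq:con}) with $\A(z)=(A-zI)^*(A-zI)$, $j=1$, $\gamma=2$, $\tau=\epsilon^2$ and $R=\|A\|_2+\epsilon$. Here
\[
 g(z)=|z|^2,\qquad h(z)=\max_{\|x\|_2=1}\ \big\{2\Re(\bar z\,x^*Ax)-\|Ax\|_2^2\big\},
\]
so we may take $L=4R$. With $g_k=g$, Algorithm 1 needs only smallest singular values. The next lemma shows that no level is exceptional; see \cite{GO} for related regularity results.

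\begin{lemma}\label{lem:ps}
For every $A$, every $\epsilon>0$ and every direction, $\kappa\le2R/\epsilon^2$.
\end{lemma}
\begin{proof}
After a rotation, $c=1$. Let $\alpha=\alpha_\epsilon(A)\in[-R,R]$. For $\Re z\ge\alpha$ the resolvent is analytic, with norm at most $1/\epsilon$. On the line $\Re z=\alpha+4R$ we have $\sigma_{\min}(A-zI)\ge3R-\|A\|_2\ge e\,\epsilon$. Let $z\in\Omega$ with $x=\Re z-\alpha\ge0$, so that $x\le3R$. The three lines theorem gives $\sigma_{\min}(A-zI)\ge\epsilon\,e^{x/(4R)}$. Hence $\lambda(z)-\epsilon^2\ge\epsilon^2x/(2R)$.
\end{proof}

\begin{theorem}
Let $A$ be any square matrix and let $\epsilon>0$.
\begin{enumerate}
\item[\bf(i)] For all but finitely many $\vartheta\in[0,2\pi)$, the values $c^T\omega_k$ of Algorithm 1 converge to $\alpha_\epsilon(e^{-i\vartheta}A)$ at a linear rate.
\item[\bf(ii)] Let $\vartheta$ be uniform on an arc of length $\varphi$, let $0<\xi<1$, and set $\delta=\xi\epsilon^2/2$. Then the algorithm finds $\alpha_\epsilon(e^{-i\vartheta}A)$ with error at most $\xi R$, and
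\[
 \E N\le C\,(R/\epsilon)^4\,\varphi^{-1/2}\,\log(2/\xi).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
A thin cone in the plane consists of finitely many rays. So (i) follows from Theorem \ref{thm:con}(iii) and Lemma \ref{lem:ps}.

For (ii), the error is at most $\kappa\delta\le\xi R$. The algorithm depends only on the direction of $c$. We may therefore take $c$ uniform in the sector of the unit disc spanned by the arc. This vector is $\sigma$-spread with $\sigma^2=\varphi/(2\pi)$. Now apply Theorem \ref{thm:con}(i) with $s=2R/\epsilon^2$, for which $sL=8R^2/\epsilon^2$ and $R/(s\delta)=1/\xi$.
\end{proof}

\section{Conclusion}

Lower support functions give a global counterpart of the algorithm of \cite{Mengi}. For generic data the rate remains linear, and it does so for every eigenvalue, simple or not. The reason is a packing estimate that holds for all convex functions at all scales. The same estimate determines the smoothed complexity of global DC minimization up to a factor $C^d$, and accounts, for generic linear terms, for the rate observed in \cite{MYK}.

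The bounds are exponential in $d$, which Theorem \ref{thm:lower} shows to be unavoidable, so the algorithms are meant for few parameters and large matrices. Our absolute constants are far too large to predict running times. For the constrained problem we have shown optimality only in $\delta$. The best dependence on $\kappa$ and $\sigma$ remains open.

\end{document}
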